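# The Communication Complexity of Federated Bilevel Optimization: Variance Reduction Is Optimal among All Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel algorithms save communication through local steps, client sampling, compression and variance reduction. Existing lower bounds for nonconvex federated problems do not say how much can be saved, because they restrict what a client may compute or send. In this paper we remove these restrictions. Suppose $M\ge2$ clients share $d$ outer variables and the initial optimality gap is $\Delta$. Suppose the difference of any two local hyper-gradients is bounded by $\zeta$ and is $\delta$-Lipschitz. We show that, for small $\epsilon$, the number of bits necessary and sufficient to find an $\epsilon$-stationary point is
$$\tilde\Theta\Big(d\Big(M_\epsilon+\sqrt{M_\epsilon}\,\frac{\delta\Delta}{\epsilon^2}\Big)\Big),\qquad M_\epsilon=\min\{M,\lceil\zeta^2/\epsilon^2\rceil\}.$$
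The lower bound covers all randomized protocols, with arbitrary messages, unlimited local computation and free broadcasts. It holds in every dimension above an absolute constant, and it holds for single-level problems too. A variance-reduced method with local steps attains it. In particular, the $\epsilon^{-3}$ rate of variance reduction is a limit on communication itself.

## 1 Introduction

In Federated Bilevel Optimization, each client owns an outer and an inner problem, and the clients look for a common outer variable. Li, Huang and Huang [1] asked how heterogeneity and limited communication affect such problems. They proposed FedBiO and its variance-reduced version FedBiOAcc. A later version [2] finds a point with $\|\nabla h(x)\|\le\epsilon$ using $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-3})$ samples. (Both papers measure the squared norm, so they write the latter rate as $\epsilon^{-1.5}$.)

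It is natural to ask whether a very different method could communicate much less. Oracle lower bounds cannot answer this. A client knows its entire problem. It may solve that problem globally, or send a sketch of its whole landscape. Indeed, a function that is hard for gradient queries can be easy for communication, since a few linear measurements of the average objective may locate a hidden well.

In this work we determine the communication complexity up to logarithmic factors, jointly in the number of clients, the dimension, the accuracy and two measures of heterogeneity. The main difficulty is the lower bound, and its proof has two parts. The first is a random objective in constant dimension whose stationary points lie at the end of a long hidden path. We split this objective among the clients using masks that cancel in the average. The second part is an information inequality. It plants a second continuation of the path and shows that a protocol cannot tell the two continuations apart without spending about $M_\epsilon$ bits at the fork. These costs add up over all forks and over independent copies of the objective.

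Our contributions are as follows:

1. We prove that every protocol needs $\tilde\Omega(d(M_\epsilon+\sqrt{M_\epsilon}\,\delta\Delta/\epsilon^2))$ bits. To our knowledge, this is the first bound for smooth nonconvex federated optimization that is tight in all these parameters and leaves the algorithm unrestricted.
2. We show that a combination of known variance reduction and local solving techniques matches this bound.
3. We deduce limits on local steps, compression and stronger sample oracles. They hold even for a constant number of outer variables.

**Organization.** Section 2 reviews related work and Section 3 gives preliminaries. Section 4 states the problem and the algorithm. Section 5 presents the main theorems, Section 6 applies them, and Section 7 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[K]=\{1,\dots,K\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. Positive constants $c,C$ may change from line to line. They depend at most on the exponent $\eta$ of Theorem 2.

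## 2 Related Works

**Bilevel Optimization.** Ghadimi and Wang [3] analyzed nonconvex problems with strongly convex inner problems, and federated versions appear in [1, 2]. Recent lower bounds address the condition number [4] and stochastic first-order oracles [5]. They count oracle calls on one machine.

For single-level problems, the rates $\epsilon^{-2}$ and $\epsilon^{-3}$ are optimal for exact and mean-squared smooth oracles in high dimension [6, 7]. Query complexity in fixed dimension was studied in [8, 9, 10]. Two recent preprints [11, 12] address the optimality of gradient descent there, and [11] proves it for randomized algorithms when $d\ge7$. Our hard function belongs to this tradition of hidden paths. We construct it from scratch, because a communication bound needs more than query hardness.

**Federated Learning.** Our upper bound combines the SPIDER estimator [13] with the corrected local problems of DANE [14]. Related combinations with compression or local steps appear in [15, 16], and we claim no novelty for the algorithmic idea. The lower bounds in [16, 17, 18] for iterative methods restrict the iterates or the compression operators.

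The study of unrestricted protocols goes back to Tsitsiklis and Luo [19]. Later results concern convex problems [20, 21], mean estimation [22] and discrete local search [23].

Our proof borrows three tools: the Hellinger cut-and-paste inequality of Bar-Yossef, Jayram, Kumar and Sivakumar [24], the Fisher information bound of Barnes, Han and Özgür [25], and the second moment method for planted paths [26]. Resampling the tail of a path is also used in query bounds for local search [27].

## 3 Preliminaries

**Bilevel Optimization.** A bilevel problem minimizes $h(x)=f(x,y_x)$, where $y_x=\arg\min_y g(x,y)$. If $g$ is strongly convex in $y$, the hyper-gradient is
$$\nabla h(x)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf,$$
evaluated at $(x,y_x)$. The standard conditions [1, 3] ask in addition that $\nabla f$ be bounded and Lipschitz, and that $\nabla g$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ be Lipschitz. They imply that $\nabla h$ is bounded and Lipschitz.

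**Federated Learning.** There are $M$ clients and a server without data. All parties share random coins. In a *protocol*, the coins and the previous messages determine who speaks next. The speaker's message is any measurable function of the coins, the previous messages and its own data. The server outputs a point $\hat x$. The *cost* is the maximum number of bits sent.

For the lower bound, every message is visible to everyone and only the clients' bits are charged. For the upper bound, we charge every message in both directions, separately for each recipient.

Once the coins are fixed, a protocol of cost $B$ has at most $2^B$ transcripts. The inputs that produce a given transcript form a product set. The lower bound uses nothing else about protocols.

## 4 Federated Bilevel Optimization

We study the problem of [1]:
$$\min_{x\in\mathbb R^d}h(x)=\frac1M\sum_{m=1}^Mh^{(m)}(x),\qquad h^{(m)}(x)=f^{(m)}(x,y^{(m)}_x),\qquad y_x^{(m)}=\arg\min_yg^{(m)}(x,y).\tag{1}$$
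A point is $\epsilon$-stationary if $\|\nabla h(x)\|\le\epsilon$. Local computation is free, so client $m$ can evaluate $h^{(m)}$ and its gradient anywhere.

Every single-level problem is an instance of (1), through
$$g^{(m)}(x,y)=\tfrac12\|y-x\|^2,\qquad f^{(m)}(x,y)=h^{(m)}(y).\tag{2}$$
Our hard functions have bounded Lipschitz gradients, so (2) satisfies the standard conditions.

Write $w^{(m)}=h^{(m)}-h^{(1)}$ and $w=h-h^{(1)}$. In Algorithm 1, the server keeps a variance-reduced estimate $\nu_t$ of $\nabla w(x_t)$. Client 1 uses it to correct its local steps.

> **Algorithm 1.** Input: $T,I,b_0,b,\varrho$. Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. If $I$ divides $t$, let $\nu_t$ be the average of $\nabla w^{(m)}(x_t)$ over $b_0$ sampled clients. If $M\le b_0$, use all clients instead.
> 2. Otherwise, let $\nu_t$ be $\nu_{t-1}$ plus the average of $\nabla w^{(m)}(x_t)-\nabla w^{(m)}(x_{t-1})$ over $b$ sampled clients.
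> 3. Client 1 follows the gradient flow of $s_t(x)=h^{(1)}(x)+\langle\nu_t,x\rangle$ from $x_t$. It stops when $\|\nabla s_t\|\le\epsilon/2$ or when the path has length $\varrho$.
> 4. In the first case, output the endpoint. In the second case, call it $x_{t+1}$.

Clients are sampled uniformly with replacement. Transmitted vectors are rounded as specified in Appendix B.

## 5 Communication Complexity Analysis

### 5.1 Additional Assumptions

**Assumption 1.** Each $\nabla h^{(m)}$ is $L$-Lipschitz, and $h(0)-\inf h\le\Delta$.

**Assumption 2.** For all $m,j\in[M]$, the map $\nabla h^{(m)}-\nabla h^{(j)}$ is bounded in norm by $\zeta$ and is $\delta$-Lipschitz, where $0<\delta\le2L$.

The choice $\delta=2L$ adds no condition on second-order similarity. Throughout, we set
$$N=\delta\Delta/\epsilon^2,\qquad M_\epsilon=\min\{M,\lceil\zeta^2/\epsilon^2\rceil\}.$$

### 5.2 Matching Upper and Lower Bounds

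**Theorem 1.** *Suppose Assumptions 1 and 2 hold. With the parameters of Appendix B, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $0.9$. Its cost is*
$$O\big(d\,(M_\epsilon+\sqrt{M_\epsilon}\,N)\log^2\Xi\big),\qquad \Xi=2+L\Delta/\epsilon^2+\zeta/\epsilon+L/\delta.$$

Our main result is the converse.

**Theorem 2.** *Fix $\eta\in(0,1/2]$ and let $d_0=\lceil320/\eta\rceil+1$. There are $c,C>0$ for which the following holds. Put $\Lambda=\ln(dM_\epsilon N)$, and suppose that*
$$M\ge2,\qquad d\ge d_0,\qquad N\ge C,\qquad \zeta\ge C\epsilon N^\eta\sqrt\Lambda .$$
*Consider any protocol that outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance of (1) satisfying Assumptions 1 and 2. Its cost is at least*
$$c\,\Lambda^{-3/2}\,d\,\Big(M_\epsilon+\sqrt{M_\epsilon}\,\frac{\delta\Delta}{\epsilon^2}\Big).$$

**Remark 1.** Take $\eta=2/5$, and fix $d\ge801$ and any $\zeta,\delta,\Delta>0$. The hypotheses then hold for all sufficiently small $\epsilon$, uniformly in $M\ge2$. We have not optimized $d_0$. Some restriction on $d$ is to be expected, since $O(1/\epsilon)$ function values suffice in the plane [10].

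### 5.3 The Two Main Steps

A *planted model* consists of the following data.

- A finite set $\mathcal V$, partitioned into *slots*, with weights $\sigma_v,\beta_v>0$.
- A random vector $\theta\in\{0,1\}^{\mathcal V}$.
- A finite family of *cuts*. A cut $\tau$ specifies a $\sigma$-field $\mathcal G_\tau$ (the past) and a set of *hidden* slots. Outside the hidden slots, $\theta$ is $\mathcal G_\tau$-measurable.

For a given cut, let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G_\tau$. Let $\xi,\xi'$ be the parts of $\theta,\theta'$ in the hidden slots, and write $\langle a,b\rangle_\beta=\sum_va_vb_v/\beta_v^2$. For a slot $S$, define
$$R_{\tau,S}=\mathbb E\Big[e^{\langle\xi,\xi'\rangle_\beta}\sum_{v\in S}\frac{\xi_v\xi'_v}{\sigma_v^2}\Big],\qquad \mathcal E=\sum_S\Big(\sum_\tau\sqrt{R_{\tau,S}}\Big)^2 .$$
We call $\mathcal E$ the *exposure*. It is small when two independent continuations of the same past rarely meet.

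We distribute $\theta$ among $2K$ players. Draw independent variables $U_v\sim\mathcal N(0,\beta_v^2)$ and $Z_{i,v}\sim\mathcal N(0,1)$, independently of the model. For a noise level $s>0$, player $i$ receives the vector
$$X_{i,v}=\begin{cases}U_v+s\sigma_vZ_{i,v},&i\le K,\\ \theta_v-U_v+s\sigma_vZ_{i,v},&i>K.\end{cases}\tag{3}$$

**Proposition 1.** *For a deterministic protocol of cost $B$, let $Q_{\theta,U}$ be the law of the transcript given $(\theta,U)$. Then*
$$\sum_\tau\mathbb E\,\mathrm{TV}(Q_{\theta,U},Q_{\theta',U})\le\frac{2\sqrt{B\mathcal E}}{s}.$$

The second step realizes a model of small exposure as a smooth objective.

**Proposition 2.** *There is $c_0>0$, depending only on $\eta$, with the following property. For every integer $\bar n\ge1$, there are a planted model with $n\in[\bar n/2,\bar n]$ cuts and smooth functions $F_0$, $(\varphi_v)_{v\in\mathcal V}$ on $\mathbb R^{d_0}$ such that, with $F_\theta=F_0+\sum_v\theta_v\varphi_v$:*

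*a) We have $|\mathcal V|\le Cn^C$ and $F_\theta(0)-\inf F_\theta\le Cn$. Each $\varphi_v$ vanishes outside the ball of radius $Cn$ about the origin.*

*b) We have $\sigma_v\le1\le\beta_v$, and at every point*
$$\|\nabla^2F_0\|+\sum_v\beta_v\|\nabla^2\varphi_v\|\le C,\qquad \|\nabla F_0\|+\sum_v\beta_v\|\nabla\varphi_v\|\le Cn^\eta,\qquad\sum_v\sigma_v\|\nabla\varphi_v\|\le C.$$

*c) Let $\mathcal S_\theta=\{x:\|\nabla F_\theta(x)\|\le c_0\}$. For every cut, $\mathbb P(\mathcal S_\theta\cap\mathcal S_{\theta'}\ne\emptyset)\le0.01$.*

*d) The exposure satisfies $\mathcal E\le Cn$.*

The two propositions explain the rate. By c), a successful protocol must distinguish $\theta$ from $\theta'$ at every cut. By Proposition 1 and d), this costs $\Omega(s^2n)$ bits. Averaging over players allows noise $s\approx\sqrt K$. That noise multiplies the clients' smoothness constants by $\sqrt K$, which leaves room for $n\approx N/\sqrt K$ cuts. Each copy therefore costs about $\sqrt K N$ bits, and $\lfloor d/d_0\rfloor$ copies fit in $\mathbb R^d$.

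## 6 Consequences for Federated Algorithms

Throughout this section, the hypotheses of Theorem 2 are in force.

**Local steps and compression.** When $M\le\zeta^2/\epsilon^2$, the complexity is $\tilde\Theta(dM+d\sqrt M\,\delta\Delta/\epsilon^2)$. Local computation can thus replace $L$ by $\delta$, and can achieve nothing further in the worst case. No compression scheme removes the factor $d$. For fixed $M$, every method that sends $\tilde O(d)$ bits per client per round needs $\tilde\Omega(\delta\Delta/\epsilon^2)$ rounds. This matches the dependence on $\epsilon$ in [2].

**Variance reduction.** When $M\ge\zeta^2/\epsilon^2$, the complexity is
$$\tilde\Theta\big(d\,(\zeta^2/\epsilon^2+\zeta\delta\Delta/\epsilon^3)\big).$$
Regard a uniformly random client as a sample. Every sample function is then smooth, as assumed in [1]. Consider any oracle that returns $\tilde O(d)$ bits computed from one sample. Examples are a rounded hyper-gradient, a Hessian-vector product, or a global minimizer of a local subproblem. The server can simulate any algorithm that uses this oracle. Such an algorithm therefore needs $\tilde\Omega(\zeta\delta\Delta/\epsilon^3)$ calls, even if it reuses samples.

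**Other bilevel classes.** The inner problems in (2) are identical, so Theorem 2 also applies when the clients share one global inner problem.

Next, consider $\ell$-smooth outer functions and $\ell$-smooth, $\mu$-strongly convex quadratic inner problems, with $\kappa=\ell/\mu$. Here $L=O(\ell\kappa^2)$. Conversely, the choice $g^{(m)}=\frac\mu2\|y\|^2-\ell\langle x,y\rangle$ and $f^{(m)}=h^{(m)}(y/\kappa)$ realizes our instances with $\delta\asymp\ell\kappa^2$. Without a heterogeneity bound, the complexity of this class is therefore $\tilde\Theta(dM+d\sqrt M\,\ell\kappa^2\Delta/\epsilon^2)$.

## 7 Conclusion

We characterized the total communication needed for Federated Bilevel Optimization with local inner problems. Up to logarithmic factors, variance reduction with local steps is optimal among all protocols. Our bounds do not cover very small dimensions or heterogeneity $\zeta$ close to $\epsilon$. They also leave open the optimal number of rounds when $M$ is large.

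## References

[1] J. Li, F. Huang, H. Huang. Local stochastic bilevel optimization with momentum-based variance reduction. arXiv:2205.01608.

[2] J. Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with local and global lower level problems. arXiv:2302.06701.

[3] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[4] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[5] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[7] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[8] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

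[9] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *SIAM J. Comput.*, 2024.

[10] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Math. Program.*, 2025.

[11] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[12] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[13] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[14] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[15] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: faster non-convex distributed learning with compression. ICML, 2021.

[16] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

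[17] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[18] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[19] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[20] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

[21] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[22] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[23] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.

[24] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

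[25] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[26] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

[27] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

[28] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

## Appendix A. Preliminaries

For distributions on a finite set, let $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|$. This is a metric, and $\mathrm{TV}\le\mathsf h$. We use three known facts.

**Proposition 3** ([28]). *If $d_i$ are martingale differences in a Euclidean space and $\|d_i\|\le c_i$, then $\mathbb P(\|\sum_id_i\|\ge r)\le2\exp(-r^2/(2\sum_ic_i^2))$.*

**Proposition 4.** *If $Z$ is a standard Gaussian vector and $\mathbb P(A)>0$, then $\|\mathbb E[Z\mid A]\|^2\le2\ln(1/\mathbb P(A))$.*

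*Proof.* For $u=\mathbb E[Z\mid A]$, Jensen's inequality gives $e^{\|u\|^2}\le\mathbb E[e^{\langle u,Z\rangle}\mid A]\le e^{\|u\|^2/2}/\mathbb P(A)$. ∎

**Proposition 5** ([24]). *Suppose $P[a,b](\pi)=A_\pi(a)B_\pi(b)$, with nonnegative factors, is a distribution for all $a,b$. Then*
$$\mathsf h(P[a,b],P[a,b'])\le\sqrt2\,\mathsf h(P[a,b],P[a',b']).$$

*Proof.* Multiply $A_\pi(a)+A_\pi(a')\ge2\sqrt{A_\pi(a)A_\pi(a')}$ by $\sqrt{B_\pi(b)B_\pi(b')}$ and sum over $\pi$. Since $\mathsf h^2(P,Q)=2-2\sum\sqrt{PQ}$, this gives
$$\mathsf h^2(P[a,b],P[a,b'])+\mathsf h^2(P[a',b],P[a',b'])\le2\mathsf h^2(P[a,b],P[a',b']).\qquad∎$$

## Appendix B. Proof for the Upper Bound

Choose $\varrho=\epsilon/(8\delta)$, $T=\lfloor64N\rfloor+1$ and $I=\lceil\sqrt{M_\epsilon}\rceil$. For a large absolute constant $C$, choose
$$b_0=\lceil C\zeta^2\epsilon^{-2}\ln(20T)\rceil,\qquad b=\lceil CI\ln(20T)\rceil .$$
On the ball of radius $2T\varrho$, all hyper-gradients have norm at most $G=\sqrt{2L\Delta}+\zeta+\epsilon+2LT\varrho$. Round transmitted gradients and estimates to accuracy $\epsilon/(100I)$. Round endpoints to accuracy $\epsilon\varrho/(8G)$. Every step has length at most $2\varrho$, so the iterates stay in this ball. Using Euclidean nets, each vector costs $O(d\log\Xi)$ bits.

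**Estimation error.** Apart from rounding, $\nu_t-\nabla w(x_t)$ is a sum of martingale differences since the last execution of Line 1. At most $b_0$ of them come from Line 1, each of norm at most $2\zeta/b_0$. At most $Ib$ come from Line 2, each of norm at most $4\delta\varrho/b=\epsilon/(2b)$.

By Proposition 3, this sum has norm at most $\epsilon/16$ for all $t$, with probability at least $0.9$. Rounding adds at most $\epsilon/16$. On this event, along the whole path in Line 3,
$$\|\nabla h-\nabla s_t\|\le\epsilon/8+\delta\varrho=\epsilon/4 .$$

**Descent.** If the flow stops because $\|\nabla s_t\|\le\epsilon/2$, the rounded endpoint is $\epsilon$-stationary. Otherwise $h$ decreases by at least $\epsilon/4$ per unit length along the path. After rounding, the decrease is at least $\epsilon\varrho/8=\epsilon^2/(64\delta)$. This cannot happen $T$ times, so the algorithm outputs a point.

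The number of transmitted vectors is
$$O\big(Tb+(1+T/I)\min\{M,b_0\}\big)=O\big((M_\epsilon+\sqrt{M_\epsilon}N)\log\Xi\big).$$
This proves Theorem 1. ∎

## Appendix C. Proof for the Information Bound

Suppose player $i$ has a Gaussian input with mean $a_i$ and covariance $\mathrm{diag}(s^2\sigma_v^2)$, independently of the others. A transcript $\pi$ then has probability $\prod_ip_{i,\pi}(a_i)$, where $p_{i,\pi}(a_i)$ is the Gaussian measure of a fixed set. Transcripts of probability zero are the same for all means, and we discard them.

Let $P[a,b]$ be the transcript law when the first $K$ players have mean $a$ and the others have mean $b$. Then $Q_{\theta,U}=P[U,\theta-U]$, and Proposition 5 applies to $P$.

### C.1 Bound for Fisher Information

The next lemma adapts the argument of [25] to the mask $U$.

**Lemma 1.** *Let $\mathcal I_v(\theta,U)=\|\partial_{U_v}\sqrt{Q_{\theta,U}}\|^2$. For all $\theta$ and $U$, we have $\sum_v\sigma_v^2\mathcal I_v(\theta,U)\le B/(2s^2)$.*

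*Proof.* Let $Y_{i,v}(\pi)=\partial_{a_{i,v}}\ln p_{i,\pi}(a_i)$. Then
$$\mathcal I_v=\tfrac14\,\mathbb E_\pi\Big(\sum_{i\le K}Y_{i,v}-\sum_{i>K}Y_{i,v}\Big)^2.$$
Differentiate the identity $\sum_\pi\prod_ip_{i,\pi}(a_i)=1$ in $a_{i,v}$ and $a_{i',v}$. This gives $\mathbb E_\pi Y_{i,v}Y_{i',v}=0$ for $i\ne i'$.

Moreover, $s\sigma_vY_{i,v}$ is the mean of $Z_{i,v}$ conditioned on an event of probability $p_{i,\pi}(a_i)$. By Proposition 4,
$$\sum_v\sigma_v^2\mathcal I_v\le\frac1{2s^2}\,\mathbb E_\pi\sum_i\ln\frac1{p_{i,\pi}(a_i)}.$$
The expectation is the entropy of the transcript, which is at most $B\ln2$. ∎

### C.2 Proof of Proposition 1

**Step 1: plant both continuations.** Fix a cut. We have $\theta+\xi'=\theta'+\xi$, and the pair $(\theta,\theta')$ is exchangeable. Apply the triangle inequality through $P[U,\theta+\xi'-U]$, and then Proposition 5:
$$\begin{aligned}\mathbb E\,\mathsf h(Q_{\theta,U},Q_{\theta',U})&\le2\,\mathbb E\,\mathsf h\big(P[U,\theta-U],\,P[U,\theta+\xi'-U]\big)\\&\le2\sqrt2\,\mathbb E\,\mathsf h\big(P[U,\theta-U],\,P[U-\xi',\theta+\xi'-U]\big).\end{aligned}$$
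The last law is $Q_{\theta,U-\xi'}$, so only the mask has changed. Integrating along the segment between the two masks gives
$$\mathbb E\,\mathsf h(Q_{\theta,U},Q_{\theta',U})\le2\sqrt2\int_0^1\sum_v\mathbb E\Big[\xi_v'\sqrt{\mathcal I_v(\theta,U-t\xi')}\Big]dt.\tag{4}$$

**Step 2: remove the shift.** Given $\xi'$, the density of $U-t\xi'$ with respect to the law of $U$ is
$$\mathcal L(U,\xi')=\exp\big(-t\langle U,\xi'\rangle_\beta-t^2\langle\xi',\xi'\rangle_\beta/2\big).$$
Put $\lambda_v=\mathbb E[\xi'_v\mathcal L(U,\xi')\mid\mathcal G_\tau,U]$. Since $\theta$ and $\xi'$ are independent given $\mathcal G_\tau$, the expectation on the right of (4) equals $\mathbb E[\lambda_v\sqrt{\mathcal I_v(\theta,U)}]$.

Write $\lambda_v^2$ using two conditionally independent copies and integrate over $U$. Since $\langle\xi,\xi'\rangle_\beta\ge0$,
$$\mathbb E\lambda_v^2=\mathbb E\big[\xi_v\xi_v'e^{t^2\langle\xi,\xi'\rangle_\beta}\big]\le\mathbb E\big[\xi_v\xi_v'e^{\langle\xi,\xi'\rangle_\beta}\big].$$
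Let $\mathcal I_S=\sum_{v\in S}\sigma_v^2\,\mathbb E\,\mathcal I_v(\theta,U)$. By the Cauchy–Schwarz inequality, slot $S$ contributes at most $\sqrt{R_{\tau,S}\mathcal I_S}$ to the integrand in (4).

**Step 3: sum over cuts.** The numbers $\mathcal I_S$ do not depend on the cut. By Cauchy–Schwarz and Lemma 1,
$$\sum_\tau\mathbb E\,\mathsf h(Q_{\theta,U},Q_{\theta',U})\le2\sqrt2\sum_S\sqrt{\mathcal I_S}\sum_\tau\sqrt{R_{\tau,S}}\le2\sqrt2\sqrt{\frac{B}{2s^2}}\sqrt{\mathcal E}.\qquad∎$$

## Appendix D. Proof for the Hard Function

We write points as $(t,z)$ and call $t$ time. The function decreases in $t$ along a narrow trench and increases in $t$ on the surrounding plateaus. The trench alternates between corridors and wide rooms. Each room contains a smaller trench, which leads to the room's exit.

### D.1 Scales and Keys

Let $a=\eta/20$ and $D=\lceil16/a\rceil=d_0-1$. Let $r_0$ be a power of two. Recursively, let $\rho_j$ be the smallest power of two that is at least $r_j^a$, and let $r_{j+1}=\rho_jr_j$. Then $r_j^a\le\rho_j\le2r_j^a$, and $\rho_j$ is nondecreasing and grows doubly exponentially. Fix $r_0$, depending only on $\eta$, so large that
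$$\rho_{j+3}\le\rho_j^2\ \text{ for all }j,\qquad\sum_j\frac{2^j}{\rho_j}\le\frac1{100D^2}.\tag{5}$$

We use an ordered tree of *blocks*. A block of level $0$ is a leaf. A block of level $j\ge1$ has $\rho_{j+2}$ children of level $j-1$. Thus a level-$j$ block contains $n_j=r_{j+3}/r_3$ leaves.

Choose $J$ with $n_J\le\bar n<n_{J+1}$. The *root* has level $J+1$ and $\lfloor\bar n/n_J\rfloor$ children. The tree has $n\in[\bar n/2,\bar n]$ leaves and at most $2n$ blocks. We write $\Gamma^+$ for the parent of $\Gamma$.

Each level-$j$ block has an independent uniform *key*
$$u(\Gamma)\in\{0,\dots,q_j-1\}^D,\qquad q_j=\lfloor\rho_{j+1}/(4D)\rfloor\ge\sqrt{\rho_{j+1}}.$$
The root has entry point $0$. Each block has three points in $\mathbb R^D$:

- Its *terminal* is $o(\Gamma)=p(\Gamma^+)+r_{j+1}u(\Gamma)$.
- Its *entry* $p(\Gamma)$ is the terminal of its previous sibling. For a first child it is $p(\Gamma^+)$.
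- Its *exit* $e(\Gamma)$ is the terminal of its last child. For a leaf it is $p(\Gamma)$.

Define digit $j$ of a number $x\ge0$ as $\lfloor x/r_{j+1}\rfloor\bmod\rho_{j+1}$, and apply this coordinatewise to vectors. Summing the offsets over levels gives two facts about a level-$j$ block $\Gamma$.

**(F1)** We have $p,o\in r_{j+1}\mathbb Z^D$ and $e\in r_j\mathbb Z^D$. All points of proper descendants of $\Gamma$ lie in $p+[0,r_{j+1}/(2D)]^D$. This last statement also holds for the root.

**(F2)** Digit $j$ of $o$ is $u(\Gamma)$. If $\Gamma$ has a previous sibling, then that sibling's key is digit $j$ of $p$, of $e$, and of all points of proper descendants of $\Gamma$.

### D.2 Construction

Let $\phi=1$ on $(-\infty,1]$ and $\phi=0$ on $[2,\infty)$. In between, let
$$\phi(x)=\Big(1+\exp\big(\tfrac1{2-x}-\tfrac1{x-1}\big)\Big)^{-1}.$$
This function is smooth and nonincreasing. It satisfies
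$$|\phi'|\ge8\phi(1-\phi)\ge4\min\{\phi,1-\phi\}.\tag{6}$$
Put $\chi(x)=1-\phi(3x)$. The *well* with center $p$ and radius $r$ is $W(p,r)(z)=\phi(\|z-p\|/r)$.

Each block occupies a time interval, divided into phases. Every phase of a level-$j$ block has length $r_{j+2}$, except the phase in which its children run. During a phase that starts at $t_*$, a parameter *moves* between two values by interpolation with weight $\bar\chi=\chi((t-t_*)/r_{j+2})$. It is therefore constant in the first and last thirds of the phase.

The children of the root run consecutively from time $r_{J+2}$. The root has *clock* $\ell(t)=t+r_J$. A block $\Gamma$ of level $j\ge1$ that starts at $t_\Gamma$ has clock $\ell_\Gamma(t)=t-t_\Gamma+r_j$. The difference $b_\Gamma=\ell_{\Gamma^+}-\ell_\Gamma$ is a positive constant.

On the interval of $\Gamma$, define $\Psi_\Gamma$ by the following phases, in order.

1. **Opening.** Here $\Psi_\Gamma=b_\Gamma W(p,r^+)+\ell_\Gamma W(p,r^-)$. The radius $r^+$ moves from $r_j$ to $r_{j+1}$, and $r^-$ moves from $r_j$ to $r_{j-1}$.
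2. **Children.** The children run consecutively. While $\Gamma'$ runs, $\Psi_\Gamma=b_\Gamma W(p,r_{j+1})+\Psi_{\Gamma'}$.
3. **Closing.** Here $\Psi_\Gamma=b_\Gamma[(1-\bar\chi)W(p,r_{j+1})+\bar\chi W(e,r_j)]+\ell_\Gamma W(e,r^-)$. The radius $r^-$ moves from $r_{j-1}$ to $r_j$.
4. **Travel.** There are $D$ phases, with $\Psi_\Gamma=\ell_{\Gamma^+}W(\cdot,r_j)$. The center starts at $e$. In phase $i$, its $i$-th coordinate moves from $e_i$ to $o_i$.

A leaf has only the travel phases. Every block starts as $\ell_{\Gamma^+}W(p,r_j)$ and ends as $\ell_{\Gamma^+}W(o,r_j)$. The formulas agree near every phase boundary.

Let $\Psi=\Psi_\Gamma$ while a child $\Gamma$ of the root runs. Before the first child, let $\Psi=\chi(1+t/r_J)\,\ell(t)W(0,r_J)$. Suppose the last child ends at time $t_{\rm end}$ with terminal $o_*$. After that time, let $\Psi=(1-\chi((t-t_{\rm end})/r_J))\,\ell(t)W(o_*,r_J)$. With $\langle z\rangle=\sqrt{1+\|z\|^2}$, define the smooth function
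$$F(t,z)=t+\int_{-\infty}^{\langle z\rangle-2t}\chi(x)\,dx-2\Psi(t,z).\tag{7}$$

The duration $T_j$ of a level-$j$ block satisfies $T_0=Dr_2$ and
$$\frac{T_j}{r_{j+3}}=\frac{T_{j-1}}{r_{j+2}}+\frac{D+2}{\rho_{j+2}} .$$
By (5), $cr_{j+3}\le T_j\le Cr_{j+3}$. Hence $t_{\rm end}\le Cn$. Also, $b_\Gamma$, $\ell_\Gamma$ and $\ell_{\Gamma^+}$ are at most $Cr_{j+4}$ during a level-$j$ block.

While the blocks run, the coefficients of the wells sum to $\ell(t)$. It follows that $0\le\Psi\le Cn$ everywhere. The first two terms of (7) sum to at least $|t|$, and to at most $1$ at the origin. Therefore $F(0)-\inf F\le Cn$.

### D.3 Location of Stationary Points

**Lemma 2.** *There is $c_0>0$ such that $\|\nabla F(t,z)\|\le c_0$ implies $\|z-o_*\|\le2r_J$.*

*Proof.* Write $\chi_0=\chi(\langle z\rangle-2t)$.

*Before the blocks.* If $t\le0$, then $\chi_0=1$ and $\partial_t\Psi\ge0$, so $\partial_tF\le-1$.

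If $0\le t\le r_{J+2}$, then $\partial_tF=1-2\chi_0-2w$, where $w=W(0,r_J)(z)$. For $\|z\|\le1$ this is at most $-1$. For $\|z\|\ge1$, (6) shows that the radial derivative is at least $\chi_0/2+8\min\{w,1-w\}$. If this is small, then $|\partial_tF|$ is close to $1$.

*Outside the wells.* Let $t\ge r_{J+2}$. If $\|z\|\le r_{J+2}$, the integral in (7) vanishes locally. By (F1), all wells are supported in this ball. At a point outside all supports, either $\chi_0=0$ and $\partial_tF=1$, or the preceding argument applies with $w=0$. For $t\ge t_{\rm end}$, the only well is supported within distance $2r_J$ of $o_*$.

*Inside the wells.* It remains to treat $F=t-2\Psi$ while the blocks run. Write $\Psi=\sum_kA_k(t)W_k(t,z)$ with $A_k\ge0$.

By (F1), any two wells present at the same time are either concentric, or one equals $1$ on the support of the other. Hence all nonzero vectors $\nabla_zW_k$ at a point have the same direction, and
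$$\|\nabla_z\Psi\|=\sum_kA_k\|\nabla_zW_k\|.$$
Centers and radii move at speed at most $C$, so $|\partial_tW_k|\le C\|\nabla_zW_k\|$. With $\Sigma=\sum_kA_k'W_k$, we obtain
$$|\partial_t\Psi-\Sigma|\le C\|\nabla_z\Psi\|.\tag{8}$$

Exactly one well has a clock as its coefficient. Let $w$ be its value, $A$ its coefficient and $r$ its radius. In opening and travel phases, $\Sigma=w$ and $A\ge r$. In these phases put $\gamma=0$.

In a closing phase of level $j$,
$$\Sigma=w-\gamma\,\big(W(p,r_{j+1})-W(e,r_j)\big),\qquad0\le\gamma\le Cr_{j+4}/r_{j+2}=C\rho_{j+2}\rho_{j+3}.$$
The difference of wells lies in $[0,1-w]$. Also, by (5),
$$A/r\ge cr_{j+3}/r_j=c\rho_j\rho_{j+1}\rho_{j+2}\ge c(1+\gamma).$$
In every phase we therefore have, using (6),
$$1-(1+\gamma)(1-w)\le\Sigma\le w,\qquad\|\nabla_z\Psi\|\ge c(1+\gamma)\min\{w,1-w\}.$$

Now apply (8). If $w\le1/2$, then $\partial_t\Psi\le C\|\nabla_z\Psi\|$. If $w\ge1/2$, then $\partial_t\Psi\ge1-C\|\nabla_z\Psi\|$. In both cases $|\partial_tF|\ge1-C\|\nabla_zF\|$, which bounds $\|\nabla F\|$ away from zero. ∎

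### D.4 The Dictionary

We split $-2\Psi$ into pieces. Each piece is determined by a short *label*.

| Slot of a block | Wells it contains | Label |
|---|---|---|
| Room | Both opening wells, then $W(p,r_{j+1})$ through the end of the closing | $p$ |
| Exit | The two closing wells centered at $e$ | $e$ |
| Travel $i$ | The well of travel phase $i$ | $(o_1,\dots,o_i;\ e_i,\dots,e_D)$ |

Leaves have only travel slots. The function $F_0$ consists of the first two terms of (7) and the part of $-2\Psi$ before the first block.

At a phase boundary $t_*$, a well with fixed center, fixed radius $r$ and affine coefficient passes from one piece to the next. It keeps this form on $[t_*,t_*+r]$. On that interval, give the fraction $1-\chi((t-t_*)/r)$ of it to the earlier piece and the rest to the later one. The final fading well belongs to the last travel slot.

All pieces are now smooth. Times and coefficients are deterministic, so each piece depends only on its slot and label.

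Let $\mathcal V$ be the set of pairs (slot, label) that can occur, and let $\varphi_v$ be the corresponding piece. Let $\theta_v$ indicate that $v$ occurs. Then $F=F_\theta$. There are at most $Cn$ slots. A label has at most $D+1$ integer entries, each in $[0,Cn]$. Together with Section D.2, this proves part a) of Proposition 2.

For $v$ of level $j$, set
$$\sigma_v=\rho_j^{-15},\qquad\beta_v^2=2^{j+2}(D+2).$$

**Lemma 3.** *Part b) of Proposition 2 holds.*

*Proof.* In a level-$j$ piece, the coefficients are at most $Cr_{j+4}\le Cr_j\rho_j^7$. All radii and transition times are at least $r_j/\rho_j$. Centers and radii have speed at most $C$ and acceleration at most $C/r_{j+2}$. Hence
$$\|\nabla\varphi_v\|\le C\rho_j^8,\qquad\|\nabla^2\varphi_v\|\le C\rho_j^9/r_j .$$

At any time, at most $C$ slots of level $j$ are active. By (F1), a given point lies in the supports of at most $5^D$ pieces of a room or exit slot. For travel slot $i$, there are at most $5$ choices for each fixed coordinate, and at most $Cr_{j+2}/r_j\le C\rho_j^3$ choices for each of $e_i$ and $o_i$. So each point lies in at most $C\rho_j^6$ supports of level $j$, and
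$$\sum_{v\text{ of level }j}\|\nabla\varphi_v\|\le C\rho_j^{14},\qquad\sum_{v\text{ of level }j}\|\nabla^2\varphi_v\|\le C\rho_j^{15}/r_j .$$
Sum over $j\le J$, using (5), $r_j\ge c\rho_j^{40}$ and $\rho_J^{15}\le Cr_J^{15a}\le Cn^\eta$. This bounds the three weighted sums.

The well in $F_0$ has coefficient at most $Cr_{J+2}$ and scale $r_J$, so it obeys the bounds for a level-$J$ piece. The rest of $F_0$ has bounded first and second derivatives. ∎

### D.5 Bound for the Exposure

There is one cut for each leaf $\tau$. A block is *unfinished* at $\tau$ if it equals $\tau$, is an ancestor of $\tau$, or starts after $\tau$. Let $\mathcal G_\tau$ be generated by the keys of all other blocks.

The hidden slots are the slots of unfinished blocks, except the room slots of ancestors of $\tau$. The labels of all other slots are $\mathcal G_\tau$-measurable. The vector $\theta'$ is obtained by resampling the unfinished keys.

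The last child of the root is always unfinished. Its two keys differ with probability $1-q_J^{-D}\ge0.99$. In that case the two terminals are at least $r_{J+1}>4r_J$ apart. Lemma 2 now gives part c).

Call a hidden slot *shared* if it has the same label in $\theta$ and $\theta'$.

**Lemma 4.** *For every cut, $\mathbb E\,e^{2\langle\xi,\xi'\rangle_\beta}\le e^2$.*

*Proof.* For an unfinished block $\Gamma$, let $\iota(\Gamma)\in\{0,1\}$ indicate that its two keys agree in at least $D/2$ coordinates. At level $j-1$, this has probability at most $2^Dq_{j-1}^{-D/2}\le\rho_j^{-D/8}$.

Put $Y(\Gamma)=1/2$ for an unfinished leaf. Now let $\Gamma$ be the root or an unfinished block, of level $j\ge1$. Let $\Gamma_1,\dots,\Gamma_m$ be its unfinished children, in order. Define
$$Y(\Gamma)=2^{-j-1}+Y(\Gamma_1)+\sum_{i=1}^m\iota(\Gamma_i)\big(1+Y(\Gamma_{i+1})\big),\qquad Y(\Gamma_{m+1})=0.$$

We claim that the slots in the subtree of $\Gamma$ contribute at most $Y(\Gamma)$ to $2\langle\xi,\xi'\rangle_\beta$. The slots of $\Gamma$ itself contribute at most $2^{-j-1}$, by the choice of $\beta_v$.

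Consider a shared slot in the subtree of $\Gamma_i$, with $i\ge2$. If it is not a travel slot of $\Gamma_i$, then (F2) forces $\iota(\Gamma_{i-1})=1$. A travel label contains at least $D/2$ coordinates of $e$ or of $o$. So a shared travel slot of $\Gamma_i$ forces $\iota(\Gamma_{i-1})=1$ or $\iota(\Gamma_i)=1$. These travel slots contribute at most $1$ in total. The claim follows by induction.

Each $Y(\Gamma_i)$ depends only on keys of proper descendants of $\Gamma_i$. Hence the summands defining $Y(\Gamma)$ are independent. Let $E_j$ be the largest value of $\mathbb Ee^{Y(\Gamma)}$ at level $j$. Since $m\le\rho_j^2$,
$$\ln E_j\le2^{-j-1}+\ln E_{j-1}+\rho_j^{2-D/8}\,e\,E_{j-1}.$$
If $E_{j-1}\le e^2$, the last term is at most $2^{-j-1}$ by (5). Since $\ln E_0=1/2$, induction gives $\ln E_j\le3/2$ for all $j$. Apply this to the root. ∎

**Lemma 5.** *For every slot $S$, we have $\sum_\tau\sqrt{R_{\tau,S}}\le C$.*

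*Proof.* Let $S$ belong to a block $\Gamma$ of level $j$. Let $P_\tau$ be the probability that $S$ is shared at the cut $\tau$, with $P_\tau=0$ if $S$ is not hidden. Cauchy–Schwarz and Lemma 4 give
$$\sqrt{R_{\tau,S}}\le C\rho_j^{15}P_\tau^{1/4}.$$

Let $k\ge j$ be the level of the lowest common ancestor of $\Gamma$ and $\tau$. If $k=0$, then $\tau=\Gamma$, and this cut contributes at most $C$. For $k\ge1$ we show that $P_\tau\le q_{k-1}^{-D}$. We may assume that $S$ is hidden, which leaves two cases.

- *$\Gamma$ is an ancestor of $\tau$.* Then $S$ is an exit or travel slot. For each $i\in[D]$, its label determines coordinate $i$ of the key of $\Gamma$ or of the key of its last child.
- *$\Gamma$ lies in the subtree of a later child $\Gamma'$ of the common ancestor.* By (F2), for each $i\in[D]$ the label determines coordinate $i$ of the key of $\Gamma'$ or of the key of its previous sibling.

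In both cases, which key is determined depends only on $S$, $\tau$ and $i$. All these keys are unfinished and have level at least $k-1$. Thus $D$ independent resampled coordinates must agree, and $P_\tau\le q_{k-1}^{-D}\le\rho_k^{-D/2}$.

At most $n_k\le r_{k+3}\le\rho_k^{1/a+5}$ cuts have a given value of $k$. Since $D/8\ge1/a+40$,
$$\sum_\tau\sqrt{R_{\tau,S}}\le C+C\sum_{k\ge1}\rho_k^{20+1/a-D/8}\le C.\qquad∎$$

There are at most $Cn$ slots, so $\mathcal E\le Cn$. This completes the proof of Proposition 2.

## Appendix E. Proof of the Lower Bound Theorem

Let $K=\max\{1,\lfloor c_1M_\epsilon\rfloor\}$ and $s=c_2\sqrt{K/\Lambda}$, for small constants $c_1\le1/2$ and $c_2$. Then $2K\le M$ and $K\ge cM_\epsilon$.

Each of $2K$ players controls $\lfloor M/(2K)\rfloor$ clients, so a protocol for the clients is also one for the players. Put $\omega=M/(K\lfloor M/(2K)\rfloor)\le4$. We extend the protocol to inputs outside the problem class in any way that keeps its cost at most $B$.

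### E.1 The Instance

Let $\bar n=\lfloor c_3N/\sqrt{K\Lambda}\rfloor$ for a small constant $c_3$. Suppose first that $\bar n\ge1$.

Take $k=\lfloor d/d_0\rfloor$ independent copies $\theta_1,\dots,\theta_k$ of the model in Proposition 2. Place them on disjoint groups of variables $x_1,\dots,x_k$. Together they form a planted model with $kn$ cuts, where the past of a cut includes all other copies. Its exposure is at most $Ckn$.

Draw the inputs as in (3). A client controlled by player $i$ receives
$$H^{(m)}(x)=\sum_{l=1}^k\Big(F_0(x_l)+\omega\sum_vX_{i,l,v}\,\varphi_v(x_l)\Big).$$
Any remaining client receives $\sum_lF_0(x_l)$. The masks cancel in the average, which is
$$H(x)=\sum_{l=1}^k\Big(F_{\theta_l}(x_l)+s\sqrt{2/K}\sum_v\sigma_v\bar Z_{l,v}\,\varphi_v(x_l)\Big),\qquad\bar Z_{l,v}=\frac{\sum_iZ_{i,l,v}}{\sqrt{2K}}.$$

There are at most $CKdN^C$ standard Gaussians $U_{l,v}/\beta_v$, $Z_{i,l,v}$ and $\bar Z_{l,v}$. With probability at least $0.99$, all have absolute value at most $C\sqrt\Lambda$. Call this the *good event*.

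On the good event, $|X_{i,l,v}|\le C\sqrt\Lambda\,\beta_v+\sqrt K\sigma_v$. Part b) gives
$$\|\nabla^2H^{(m)}\|\le C_1\sqrt{K\Lambda},\qquad\|\nabla H^{(m)}\|\le C\sqrt k\,(\sqrt K+\sqrt\Lambda\,n^\eta).$$
For small $c_2$, the noise term in each copy of $H$ has gradient at most $c_0/2$. By the support bound in part a), its absolute value is at most $Cn$. Hence $H(0)-\inf H\le Ckn$.

Now rescale:
$$h^{(m)}(x)=\alpha\lambda\,H^{(m)}(x/\lambda),\qquad\alpha=\frac{20\epsilon}{c_0\sqrt k},\qquad\lambda=\frac{2C_1\alpha\sqrt{K\Lambda}}{\delta}.$$
On the good event, the following statements hold.

- Each $\nabla h^{(m)}$ is $\delta/2$-Lipschitz, and $\delta/2\le L$.
- We have $\|\nabla h^{(m)}\|\le C\epsilon(\sqrt K+\sqrt\Lambda N^\eta)\le\zeta/2$, by the choice of $c_1$ and the hypothesis on $\zeta$.
- We have $h(0)-\inf h\le C\epsilon^2n\sqrt{K\Lambda}/\delta\le\Delta$, by the choice of $c_3$.

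Through (2), this is an instance of (1) satisfying Assumptions 1 and 2.

### E.2 The Main Term

Fix the coins so that, with probability at least $0.66$, the good event holds and $\hat x$ is $\epsilon$-stationary.

In that case $\|\nabla H(\hat x/\lambda)\|^2\le c_0^2k/400$. So at most $k/100$ copies have gradient larger than $c_0/2$. Every other copy satisfies $\hat x_l/\lambda\in\mathcal S_{\theta_l}$. Writing $p_l=\mathbb P(\hat x_l/\lambda\in\mathcal S_{\theta_l})$, we get $\frac1k\sum_lp_l\ge0.65$.

Consider a cut in copy $l$. The pairs $(\theta,U)$ and $(\theta',U)$ have the same law, and $\hat x$ is a function of the transcript. By part c),
$$2p_l=\mathbb E\Big[Q_{\theta,U}(\hat x_l/\lambda\in\mathcal S_{\theta_l})+Q_{\theta',U}(\hat x_l/\lambda\in\mathcal S_{\theta'_l})\Big]\le1.01+\mathbb E\,\mathrm{TV}(Q_{\theta,U},Q_{\theta',U}).$$
Sum over all $kn$ cuts and apply Proposition 1. This gives $0.29\,kn\le2\sqrt{CBkn}/s$. Therefore
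$$B\ge cs^2kn\ge c\,d\sqrt K\,N\,\Lambda^{-3/2}.\tag{9}$$

### E.3 The Additive Term

We repeat the argument with a one-dimensional model. Let $\mathcal V=[100]$ be a single slot with a uniform label, and let $\sigma_v=\beta_v=1$. There is one cut, with trivial past. Put
$$F_0(x)=200\sqrt{1+x^2},\qquad\varphi_v(x)=-vx,\qquad c_0=1/4.$$
Different labels have disjoint sets $\mathcal S_\theta$, so part c) holds. The exposure is $e/100$.

Take $k=d$ copies. Then $\|\nabla^2H^{(m)}\|\le200$. On the good event, $\|\nabla H^{(m)}\|\le C\sqrt k(\sqrt K+\sqrt\Lambda)$, and the noise in each copy of $H$ has slope at most $c_0/2$. In particular, $H\ge0$ and $H(0)=200k$.

Rescale with $\alpha=20\epsilon/(c_0\sqrt k)$ and $\lambda=400\alpha/\delta$. The optimality gap is at most $C\epsilon^2/\delta\le\Delta$, because $N\ge C$. The other assumptions hold as before. The argument of Section E.2, with $n=1$, gives
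$$B\ge c\,dK/\Lambda.\tag{10}$$

If $\bar n\ge1$, combine (9) and (10). If $\bar n=0$, then $N\le C\sqrt{K\Lambda}$, so (10) already implies $B\ge c\,d\sqrt KN\Lambda^{-3/2}$. Since $K\ge cM_\epsilon$, Theorem 2 follows in both cases. ∎
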